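# The bulbous bow of slow optimal ships and the price of an uncertain speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hull of given volume, defined on a fixed rectangle, which minimizes the expected sum of Michell's wave resistance and of the viscous resistance. The speed is random, with compact support in $(0,\infty)$, and we scale it to zero. At the scale of the wavelength, the bow converges to a profile which does not depend on the dimensions of the ship. For every distribution and every drag coefficient $C_F$, the optimal hull has a bulb at all sufficiently low speeds: near the stem, it widens with depth down to an arc whose radius is proportional to the speed. We then determine, up to constants, the coefficient $\gamma$ of the leading excess resistance. If $C_F\le0.8$ and the speed is evenly spread over a bounded number of intervals of relative width $\delta$ in a fixed range, then $\gamma\asymp N^{5/4}h^{3/4}$, where $h=\log(8/(\pi C_F))$ and $N=1+h/\log(e/\delta)$. In this regime, uncertainty enlarges the bulb when $C_F$ is small.

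**Keywords:** Michell's wave resistance, bulbous bow, robust optimization, low Froude number, scaling law, harmonic measure.

**Mathematics Subject Classification:** 49J55, 49J40, 76B20, 30C85.

## 1. Introduction

A bulbous bow is tuned to one speed, while a ship sails at many. It is therefore natural to ask whether a bulb remains optimal when the speed is uncertain, and how much resistance the uncertainty costs. We answer both questions for slow ships in Michell's theory [13].

The minimization of Michell's resistance plus a viscous term goes back to Krein and Sizov (see [16]). Dambrine, Pierre and Rousseaux [3] proved that it is well posed on a rectangle, and Dambrine and Pierre [1, 2] also optimized the support of the hull. Zerrouq and Pierre [19] made the speed random and minimized the expected resistance. In these three works on optimal supports and random speeds, as in [3], the bulb is a numerical observation. In the computations of [19] on a rectangle, it disappears after averaging over the speed.

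In naval hydrodynamics, it is classical that the waves of a slow ship come from the ends of its waterline [17], and that a bulb can cancel them at one speed [9]. Yim [18] obtained bows with no wave resistance at one speed by using doublet lines of infinite draft. Their viscous cost is infinite in the present model.

We consider the problem of [19] on a rectangle and multiply the random Kelvin wave number by a large factor $n$. The speeds are then of order $n^{-1/2}$ and the wavelengths of order $1/n$. We prove the following.

- The normalized minimal resistance exceeds its purely viscous value by $(c_D\gamma+o(1))n^{-2}$. Here $c_D$ is explicit, and $\gamma$ is the energy of a *universal bow* which depends only on $C_F$ and on the distribution (Theorem 3.2).
- For every distribution and every $C_F$, the optimal hull has a bulb when $n$ is large. The radius of the bulb is given by an explicit formula in terms of $\gamma$ (Theorem 4.1).
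- For distributions evenly spread over intervals of width $\delta$, we find the order of $\gamma$, uniformly in $\delta\in[0,1]$ and $C_F\le0.8$ (Theorem 5.1). It is $\log^{3/4}(1/C_F)$ for finitely many speeds and $\log^2(1/C_F)$ for a bounded density. In the second case, for small $C_F$, the waterline retreats and the bulb protrudes ahead of it.
- A hull optimized for a fixed finite set of speeds has an excess coefficient at least $C_F^{-1+o(1)}$ under a bounded density, as $C_F\to0$ (Corollary 5.2). This is a rigorous instance of the overfitting that Drela [4] observed in multipoint airfoil design.

These results concern a fixed support, and the limit $n\to\infty$ is taken first. They do not conflict with the computations of [19], where the wavelengths exceed the draft. They do show that averaging does not in general remove the bulb.

Section 2 describes the model and Section 3 constructs the universal bow. In Section 4, we show that its far field is a dipole whose strength is its energy, as for polarization tensors [15]. The sign of this dipole produces the bulb. Section 5 proves the scaling law. The lower bound uses propagation of smallness in two complex variables. The upper bound extends Yim's bow to many speeds, and squared Hermite functions keep it nonnegative. It also borrows the use of Gevrey cutoffs from the null controllability of the heat equation [10, 12].

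## 2. The optimal design problem

### 2.1. The total resistance

The $z$-axis points downward. Let $D=(0,L)\times(0,T)$ and $Q=(0,\infty)^2$, and write $X=(x,z)$. The half hull is the graph of a function $u$ in
$$H(D)=\{u\in H^1(D):\ u=0\text{ on }\partial D\setminus\{z=0\}\},$$
extended by zero to $Q$. We set
$$S_u(s,p)=\int_Q\partial_xu\;e^{-sx-pz}\,dxdz,\qquad W_\alpha(u)=\int_\alpha^\infty|S_u(ik,k^2/\alpha)|^2\frac{k^2\,dk}{\sqrt{k^2-\alpha^2}}.$$
At speed $V$, the Kelvin wave number is $\alpha=g/V^2$. With the change of variable $k=\lambda\alpha$, the total resistance of [19, (3.3)] becomes
$$R_{total}(u,\alpha)=\frac{\rho gC_F}{2\alpha}\Big(2|D|+\int_D|\nabla u|^2+\kappa W_\alpha(u)\Big),\qquad\kappa=\frac8{\pi C_F}.$$

### 2.2. The robust problem at low speed

Let the wave number be $n\nu$, where $\nu$ is a random variable with values in $[1,A]$, $A\ge2$, and $n>0$ is large. Let $\mu$ be the probability measure proportional to $\alpha^{-1}d\mathbb P_\nu(\alpha)$. Minimizing $\mathbb E[R_{total}(u,n\nu)]$ amounts to minimizing
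$$\mathcal J_n(u)=\int_D|\nabla u|^2+\kappa\int W_{n\alpha}(u)\,d\mu(\alpha).$$
For a given half volume $\mathcal V>0$, the problem reads
$$m_n=\min\Big\{\mathcal J_n(u):\ u\in H(D),\ u\ge0,\ \int_Du=\mathcal V\Big\}.\tag{2.1}$$
By Lemma 3.1 below and a dilation, $\mathcal J_n^{1/2}$ is an equivalent Hilbert norm on $H(D)$. Thus (2.1) has a unique solution $u_n$. It is symmetric under $x\mapsto L-x$, so we only describe the end $x=0$.

**Remark 2.1.** In [19], the condition $u\ge0$ is omitted and checked afterwards. All our results, except Theorem 5.1 (ii), also hold for that problem. One drops the sign condition from the definition of $\mathcal K_c$ below, and the proofs are unchanged or shorter.

### 2.3. The viscous optimum

The solution of $-\Delta u_0=1$ in $H(D)$, with $\partial_zu_0=0$ on $z=0$, is
$$u_0=\frac{x(L-x)}2-\sum_{j\text{ odd}}\frac{4L^2}{(\pi j)^3}\sin\frac{j\pi x}L\,\frac{\cosh(j\pi z/L)}{\cosh(j\pi T/L)}.$$
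It is smooth on $[0,L]\times[0,T)$. We set
$$\tau=\int_Du_0,\qquad\Lambda=\partial_xu_0(0,0)>0,\qquad b=\frac2L\sum_{j\text{ odd}}\frac1{\cosh(j\pi T/L)}.$$
The harmonic function $-\partial_z^2u_0$ takes its values in $[0,1]$, by the maximum principle. It follows that
$$-1\le\partial_x^2u_0\le0,\qquad0\le u_0\le\Lambda x,\qquad\partial_zu_0=-(2b+o(1))\,xz\ \text{ as }X\to0.\tag{2.2}$$
Without the wave resistance, the minimum in (2.1) is $m_\infty=\mathcal V^2/\tau$.

## 3. The universal bow

### 3.1. Functional setting

Let $w\in H^1_{loc}(\overline Q)$ satisfy $\nabla w\in L^2(Q)$ and $w(0,\cdot)=0$. The function
$$\tilde w(s)=\int_0^\infty\partial_xw(x,\cdot)e^{-sx}dx$$
belongs to the Hardy space $H^2$ of $\{\operatorname{Re}s>0\}$, with values in $L^2(0,\infty)$. It has nontangential limits $\tilde w(ik)$ for a.e. $k$. On $\Pi=\{\operatorname{Re}s>0,\ \operatorname{Re}p>0\}$ we have
$$|S_w(s,p)|\le\frac{\|\tilde w(s)\|}{\sqrt{2\operatorname{Re}p}}\le\frac{\|\partial_xw\|_{L^2}}{2\sqrt{\operatorname{Re}s\operatorname{Re}p}}.\tag{3.1}$$
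The first inequality extends to $s=ik$.

Let $d\sigma=k^2(k^2-\alpha^2)^{-1/2}1_{k>\alpha}\,dk\,d\mu(\alpha)$. We view $S_w$ as the function $(k,\alpha)\mapsto S_w(ik,k^2/\alpha)$, and we endow $L^2(\sigma)$ with the real inner product $\langle F,G\rangle=\operatorname{Re}\int\overline FG\,d\sigma$. Thus $\|S_w\|_\sigma^2=\int W_\alpha(w)\,d\mu$.

**Lemma 3.1.** *We have $\|S_w\|_\sigma\le C(A)\|(1+x)\partial_xw\|_{L^2(Q)}$.*

*Proof.* By (3.1), $W_\alpha(w)\le\frac\alpha2\int_\alpha^\infty\|\tilde w(ik)\|^2(k^2-\alpha^2)^{-1/2}dk$. For $k\le2A$, use $\|\tilde w(ik)\|\le\|(1+x)\partial_xw\|_{L^2}$. For $k\ge2A$, use Plancherel's theorem. □

Let $\mathcal X$ be the space of functions $w$ as above with $S_w\in L^2(\sigma)$, and set $\|w\|_{\mathcal X}^2=\|\nabla w\|_{L^2}^2+\kappa\|S_w\|_\sigma^2$. It is a Hilbert space, since convergence of $\partial_xw$ in $L^2$ implies convergence of $S_w$ $\sigma$-a.e. along a subsequence.

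The wedge $\omega(x,z)=x$ has $S_\omega=1/(sp)\in L^2(\sigma)$. We define
$$E(w)=\int_Q|\nabla w|^2+\kappa\|S_\omega+S_w\|_\sigma^2,$$
$$\mathcal K_c=\{w\in\mathcal X:\ w\text{ has bounded support and }x+w\ge0\}.$$
Let $\mathcal K$ be the closure of $\mathcal K_c$ in $\mathcal X$. The functional $E$ is continuous, coercive and strictly convex, so it has a unique minimizer $w_\star$ in $\mathcal K$. The *universal bow* and its energy are
$$U=x+w_\star,\qquad\gamma=\gamma(\kappa,\mu)=E(w_\star).$$
We have $\gamma>0$, because $S_\omega\neq0$.

### 3.2. Convergence of the optimal hulls

**Theorem 3.2.** *Let $\kappa>0$ and let $\mu$ be any probability measure on $[1,A]$. As $n\to\infty$,*
$$m_n=m_\infty+\frac{c_D\gamma+o(1)}{n^2},\qquad c_D=\frac{2\Lambda^2\mathcal V^2}{\tau^2},$$
*and $\dfrac{n\tau}{\Lambda\mathcal V}\,u_n(\cdot/n)\to U$ in $H^1_{loc}(\overline Q)$.*

*Proof.* By homogeneity, $(\mathcal V/m_n)u_n$ minimizes $\mathcal J_n(v)-2\int v$ among all $v\ge0$ in $H(D)$, and the minimum is $-\mathcal V^2/m_n$. Moreover,
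$$\mathcal J_n(v)-2\int v=\int|\nabla(v-u_0)|^2+\kappa\int W_{n\alpha}(v)\,d\mu-\tau.$$
Set
$$\omega_n=\frac n\Lambda u_0(\cdot/n),\qquad U_n=\frac{n\mathcal V}{\Lambda m_n}u_n(\cdot/n),\qquad w_n=U_n-\omega_n.$$
Then $U_n$ minimizes
$$E_n(\varphi)=\int|\nabla(\varphi-\omega_n)|^2+\kappa\|S_\varphi\|_\sigma^2$$
among all $\varphi\ge0$ in $H(nD)$, and the minimum is $e_n=n^2\Lambda^{-2}(\tau-\mathcal V^2/m_n)$. We have to prove that $e_n\to2\gamma$ and that $w_n\to w_\star$ locally.

Write $\check\varphi(x,z)=\varphi(nL-x,z)$. Then $S_{\check\varphi}=\mathcal R_nS_\varphi$, where $\mathcal R_nF=-e^{-iknL}\overline F$. This map is an isometric involution of $L^2(\sigma)$. By the Riemann–Lebesgue lemma, $\mathcal R_nF\rightharpoonup0$ for every fixed $F$.

Extend $\varphi$ by zero to $x<0$. If $\partial_x^2\varphi(\cdot,z)$ is a measure whose mass is bounded in $z$, then
$$ikp\,S_\varphi(ik,p)=\int_0^\infty pe^{-pz}\big\langle\partial_x^2\varphi(\cdot,z),e^{-ikx}\big\rangle\,dz.\tag{3.2}$$
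For $\varphi=\omega_n$ and $z<nT$, the bracket equals
$$\frac1\Lambda\Big[\partial_xu_0(0,z/n)\big(1+e^{-iknL}\big)+\int_0^L\partial_x^2u_0(\xi,z/n)e^{-ikn\xi}d\xi\Big].$$
It is bounded by (2.2), and the last integral tends to zero for fixed $(k,z)$. By dominated convergence,
$$S_{\omega_n}-S_\omega-\mathcal R_nS_\omega\to0\quad\text{in }L^2(\sigma).\tag{3.3}$$

Let $v\in\mathcal K_c$ and $v_n=(\omega_n/x)v$. Since $\omega_n/x\to1$ in $C^1$ on bounded sets, Lemma 3.1 gives $v_n\to v$ in $\mathcal X$. For large $n$, the supports of $v_n$ and $\check v_n$ are disjoint, so that
$$\tilde U_n:=\omega_n+v_n+\check v_n\ge0,\qquad E_n(\tilde U_n)\to2E(v).\tag{3.4}$$
Hence $\limsup e_n\le2\gamma$.

It follows from (3.3) that $(w_n)$ is bounded in $\mathcal X$. Since $\omega_n\le x$, we have $w_n\in\mathcal K_c$. Along a subsequence, $w_n\rightharpoonup w\in\mathcal K$, and then $S_{U_n}\rightharpoonup F:=S_\omega+S_w$. Both $w_n$ and $U_n$ are invariant under the reflection. Expanding the squares, we obtain
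$$e_n=2E(w)+2\|1_{x<nL/2}\nabla w_n-\nabla w\|_{L^2}^2+\kappa\|S_{U_n}-F-\mathcal R_nF\|_\sigma^2+o(1).$$
Therefore $w=w_\star$ and $e_n\to2\gamma$. For the whole family, we have
$$1_{x<nL/2}\nabla w_n\to\nabla w_\star\ \text{ in }L^2(Q),\qquad S_{U_n}\rightharpoonup S_U\ \text{ in }L^2(\sigma).\tag{3.5}$$
This concludes the proof. □

## 4. The bulb

The viscous optimum $u_0$ narrows with depth everywhere. A bulb is the opposite feature: close to the stem, the sections widen with depth, reach a maximal breadth under water, and narrow again.

**Theorem 4.1.** *Let $\kappa>0$, let $\mu$ be any probability measure on $[1,A]$, and set*
$$r_n^\star=\Big(\frac{2\Lambda\gamma}{\pi b}\Big)^{1/4}n^{-1/2}.$$
*For all $M>0$ and $\varepsilon\in(0,1/2)$, there exist $r_0$ and $n_0$ such that, for $n\ge n_0$ and $0<x\le Mz$,*
$$\partial_zu_n(X)>0\quad\text{if}\quad r_0/n\le|X|\le(1-\varepsilon)r_n^\star,$$
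$$\partial_zu_n(X)<0\quad\text{if}\quad(1+\varepsilon)r_n^\star\le|X|\le r_n^\star/\varepsilon.$$

The line of maximal breadth is thus asymptotically a circular arc. Its radius is of the order of the geometric mean of the wavelength and of the size of the ship. The proof rests on the following far field.

**Proposition 4.2.** *Let $r_n\to\infty$ with $r_n=O(\sqrt n)$. Extend $y_n(X)=r_nw_n(r_nX)$ as an odd function of $x$, and set*
$$y(X)=-\frac{2\gamma}\pi\frac x{|X|^2}.$$
*Then $y_n\to y$ and $\partial_zy_n\to\partial_zy$ in $C^1_{loc}(\{z>0\})$.*

*Proof.* For $\varphi\in H(nD)$, let
$$\mathcal L_n(\varphi)=\int\nabla w_n\cdot\nabla\varphi+\kappa\langle S_{U_n},S_\varphi\rangle.$$
By minimality, $\mathcal L_n(\varphi)\ge0$ if $\varphi\ge0$, and $\mathcal L_n(U_n)=0$. For $v\in\mathcal K_c$, convexity and (3.4) give
$$0\le\mathcal L_n(\tilde U_n)\le\tfrac12\big(E_n(\tilde U_n)-e_n\big)=E(v)-\gamma+o(1).\tag{4.1}$$

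*Step 1: convergence in distributions.* Let $\phi\in C_c^\infty(\{z>0\})$ be odd in $x$, and extend it evenly in $z$. Its Newtonian potential $\psi$, with $-\Delta\psi=\phi$, is odd in $x$ and even in $z$. It satisfies $|\nabla^j\psi|\le C_j(1+|X|)^{-1-j}$ and
$$c_\psi:=\partial_x\psi(0)=\frac2\pi\int_Q\frac x{|X|^2}\,\phi.$$
Let $\chi$ be a smooth radial cutoff, equal to $1$ near $0$ and supported in $|X|\le\min(L,T)/3$. Set
$$\theta_n(X)=\chi(X/n)\,r_n\psi(X/r_n).$$
Then $|\theta_n|\le C\omega_n$ on $Q$, and $\theta_n/x\to c_\psi$ in $C^1$ on bounded sets.

For $\varphi=\theta_n$, the bracket in (3.2) is $\partial_x\theta_n(0,z)+O(1/r_n)$ when $k\ge1$, by one more integration by parts. Hence $S_{\theta_n}\to c_\psi S_\omega$ in $L^2(\sigma)$.

The terms of $\Delta\theta_n$ which contain a derivative of $\chi$ are $O(r_n^2/n^3)$. They are supported in a quarter annulus $\mathcal A_n$ where $|X|\asymp n$. Green's formula, Poincaré's inequality and (3.5) yield
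$$\Big|\int\nabla w_n\cdot\nabla\theta_n-\int_Qy_n\phi\Big|\le C\frac{r_n^2}n\|\nabla w_n\|_{L^2(\mathcal A_n)}\to0.$$

Now take $\zeta_n=\theta_n(1+v/x)$. For large $n$, it equals $(\theta_n/\omega_n)\tilde U_n$. Thus $|\zeta_n|\le C\tilde U_n$, with $C$ independent of $v$, and (4.1) gives
$$|\mathcal L_n(\zeta_n)|\le C(E(v)-\gamma)+o(1).$$
On the other hand, by (3.5),
$$\mathcal L_n(\zeta_n)=\int_Qy_n\phi+c_\psi\Big[\int\nabla w_\star\cdot\nabla v+\kappa\langle S_U,S_\omega+S_v\rangle\Big]+o(1).$$
We let $n\to\infty$, and then $v\to w_\star$ in $\mathcal X$. The square bracket tends to $\gamma$, so that $\int_Qy_n\phi\to-c_\psi\gamma=\int_Qy\phi$.

*Step 2: convergence of the derivatives.* For test functions in $nD$, we have $\mathcal L_n(\varphi)=\int\nabla w_n\cdot\nabla\varphi-\int f_n\varphi$, where
$$f_n(x,z)=-\kappa\operatorname{Re}\int ik\,\overline{S_{U_n}}\,e^{-ikx-k^2z/\alpha}\,d\sigma.$$
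Since $k^2/\alpha\ge1$, the Cauchy–Schwarz inequality gives $|f_n|+|\nabla f_n|\le Ce^{-z}$ for $z\ge1$.

In $nD\cap\{z>1\}$, the function $U_n$ solves the obstacle problem with zero obstacle and right-hand side $f_n+1/(n\Lambda)$. By the regularity theory for this problem [11, Chapter IV], $-\Delta w_n=f_n$ on $\{U_n>0\}$. Almost everywhere on $\{U_n=0\}$, we have $f_n\le-1/(n\Lambda)=-\Delta w_n$. In both cases $|\Delta w_n|\le|f_n|$.

Consequently $\Delta y_n\to0$ locally uniformly in $\{z>0\}$. Step 1 and interior estimates give $y_n\to y$ in $C^1_{loc}$. In particular, on each compact subset of $\{x\ge0,z>0\}$, we have $U_n(r_nX)\ge r_nx/2$ for large $n$. The obstacle is therefore inactive there, and $|\Delta\partial_zy_n|\le Cr_n^4e^{-r_nz}$. This proves the convergence of $\partial_zy_n$. □

*Proof of Theorem 4.1.* Take $r_n$ as in Proposition 4.2, which also applies along subsequences. We have $\partial_zy=4\gamma xz/(\pi|X|^4)$, and $\partial_zy_n$ vanishes on $x=0$. With (2.2), we obtain
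$$\frac{r_n^2}{2xz}(\partial_zU_n)(r_nX)=\frac{2\gamma}\pi-\frac{b\,r_n^4}{\Lambda n^2}+o(1),$$
uniformly for $|X|=1$ and $0<x\le Mz$. The main term is positive for $r_n<nr_n^\star$ and negative for $r_n>nr_n^\star$. If the theorem failed, there would be a sequence $n\to\infty$ and offending points $X_n$ with $n|X_n|\to\infty$ and $|X_n|\le r_n^\star/\varepsilon$. The choice $r_n=n|X_n|$ gives a contradiction. □

## 5. The price of uncertainty

### 5.1. The scaling law

Let $\delta\in[0,1]$. We make the following assumption on the probability measure $\mu$ on $[1,A]$.

**(H$_\delta$)** The support of $\mu$ is covered by at most $A$ closed intervals of length $\delta$, and $\delta\mu(B)\le A|B|$ for every Borel set $B$.

For a suitable $A$, this holds with $\delta=0$ for a finitely supported distribution, and with $\delta=1$ for a bounded density. It also holds with $A=6$ if the wave number or the speed is uniformly distributed and $\nu$ ranges over $[1,1+\delta]$. These are the two kinds of distributions used in [19]. We set
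$$h=\log\kappa,\qquad N_\star=1+\frac h{\log(e/\delta)},\qquad\ell_\star=N_\star^{3/4}h^{1/4},\qquad d_\star=(N_\star h)^{1/2},$$
with $N_\star=1$ if $\delta=0$. The number $N_\star$ plays the role of an effective number of speeds.

**Theorem 5.1.** *There exist $c_1,C_1>0$, depending only on $A$, such that the following holds for all $\kappa\ge3$, all $\delta\in[0,1]$ and all $\mu$ satisfying* (H$_\delta$).

(i) *The energy of the universal bow satisfies*
$$c_1N_\star^{5/4}h^{3/4}\le\gamma(\kappa,\mu)\le C_1N_\star^{5/4}h^{3/4}.$$

(ii) *Let $\overline U(z)$ be the mean of $U(\cdot,z)$ over $(0,c_1\ell_\star)$. The mean of $\overline U$ over $(0,c_1d_\star)$ is at most $C_1\ell_\star e^{-c_1N_\star}$. On the other hand, $\overline U\ge c_1\ell_\star/4$ on a subset of $(c_1d_\star,C_1d_\star)$ of positive measure.*

Thus uncertainty multiplies the excess resistance by a factor of order $N_\star^{5/4}$, and the radius $r_n^\star$ by a factor of order $N_\star^{5/16}$. When $N_\star$ is large, (ii) says that the hull is almost empty in a box at the end of the waterline and has a substantial breadth beneath this box. This is a protruding bulb.

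**Corollary 5.2.** *Let $\kappa\ge3$. Assume that $\mu_0$ satisfies* (H$_0$) *and that $\mu$ satisfies* (H$_1$). *Let $\bar u_n$ solve (2.1) for $\mu_0$, and let $\mathcal J_n$ and $m_n$ refer to $\mu$. Then, with $C=C(A)$,*
$$\lim_{n\to\infty}n^2(m_n-m_\infty)\le Cc_Dh^2,\qquad\liminf_{n\to\infty}n^2\big(\mathcal J_n(\bar u_n)-m_\infty\big)\ge c_D\,\kappa\,e^{-Ch^{3/8}}.$$

*Proof.* The first bound follows from Theorems 3.2 and 5.1. By Theorem 5.1, we may choose $\kappa'=\exp(Ch^{3/8})$ such that $\gamma(\kappa',\mu)\ge\gamma(\kappa,\mu_0)+1$. Theorem 3.2 for $(\kappa,\mu_0)$ gives
$$m_\infty\le\int|\nabla\bar u_n|^2\le m_\infty+(c_D\gamma(\kappa,\mu_0)+o(1))n^{-2}.$$
Theorem 3.2 for $(\kappa',\mu)$ then forces $\kappa'\int W_{n\alpha}(\bar u_n)\,d\mu\ge(c_D+o(1))n^{-2}$. □

From now on, $c$ and $C$ denote positive constants which depend only on $A$. For $K\ge1$, we use the parabolic rescaling $\varphi^K(x,z)=K^{-1}\varphi(Kx,K^2z)$, which preserves the wedge. It satisfies
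$$S_\varphi(s,p)=K^3S_{\varphi^K}(Ks,K^2p),\qquad\int|\nabla w|^2=K^3\int|\partial_xw^K|^2+K\int|\partial_zw^K|^2.\tag{5.1}$$
We write $\hat\varphi$ for the Laplace transform of $\varphi$, so that $S_\varphi=s\hat\varphi$.

### 5.2. The upper bound

Only the covering part of (H$_\delta$) is used here. Since $E(0)\le C\kappa$, we may assume that $h$ is large. We may also replace $\delta$ by $\max(\delta,e^{-h})$, which changes $N_\star$ by a bounded factor.

For an integer $N\ge1$, let $\chi_N:\mathbb R\to[0,1]$ be a smooth function which vanishes for $x\le0$, equals $1$ for $x\ge N$, and satisfies $|\chi_N^{(j)}|\le C^j$ for $j\le2AN+3$. Such cutoffs are obtained by repeated convolution [8, Sections 1.3–1.4].

**Wide intervals.** We first prove that $\gamma\le Ch^2$. Let $N=\lceil h\rceil$ and $B(x)=x\chi_N(x/\lambda)$. If $\lambda$ is a large constant, $N+2$ integrations by parts give $|\hat B(ik)|\le e^{-N}k^{-2}$ for $k\ge1$.

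Let $a(z)$ be zero for $z\le N$, affine on $[N,2N]$ and equal to $1$ for $z\ge2N$. The hull $\varphi=(1-a)B+ax$ satisfies $\varphi-x\in\mathcal K_c$ and $\int|\nabla(\varphi-x)|^2\le CN^2$. For $k,p\ge1$, we have $|S_\varphi(ik,p)|\le2e^{-N}/(kp)$. Hence $\gamma\le Ch^2$.

This is the required bound if $\delta\ge\delta_0$, where the small constant $\delta_0$ is fixed below.

**Narrow intervals.** We now assume that $e^{-h}\le\delta\le\delta_0$, and we set
$$m=\log(1/\delta),\qquad N=\lceil h/m\rceil\asymp N_\star.$$
Choose $\beta_1,\dots,\beta_J\in[1/A,1]$, with $J\le A$, such that each $\alpha\in\operatorname{supp}\mu$ satisfies $|1/\alpha-\beta_i|\le\delta$ for some $i$. Let $q=JN$ and
$$P(t)=\prod_{i=1}^J(1+\beta_it)^N=\sum_{j=0}^qP_jt^j,\qquad\mathcal YB(x,z)=\sum_{j=0}^qP_j\frac{z^j}{j!}B^{(2j)}(x).$$
If $B\in C^{2q+1}(\mathbb R)$ vanishes for $x\le0$ and is affine for large $x$, then
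$$\widehat{\mathcal YB}(s,p)=P(s^2/p)\,\hat B(s)/p.\tag{5.2}$$
On the waves, $s^2/p=-\alpha$, and $|P(-\alpha)|\le(C\delta)^N$ for $\alpha\in\operatorname{supp}\mu$. So $\mathcal YB$ makes almost no waves. For $q=1$ and $B=\max(x,0)$, it is formally Yim's bow [18].

The difficulty is to make $\mathcal YB$ nonnegative. We note that $P_j\ge0$ and $\sum P_j\le2^q$, whence
$$|\mathcal YB|+|\nabla\mathcal YB|\le C^N\max_{j\le2q+1}|B^{(j)}(x)|\qquad(0\le z\le N).\tag{5.3}$$

**Lemma 5.3.** *There exist a constant $\lambda=\lambda(A)\ge4$ and a function $B\in C^{2q+1}(\mathbb R)$ with the following properties, where $\ell=\lambda N$. We have $B=0$ for $x\le0$, $B=x$ for $x\ge5\ell$, and $|B^{(j)}|\le C^N$ on $[0,5\ell]$ for $j\le2q+1$. On $(0,\infty)\times(0,N)$, the function $Y=\mathcal YB$ satisfies*
$$Y\ge0,\qquad|Y-x|\le CN,\qquad\int|\nabla(Y-x)|^2\le CN^2.$$

*Proof.* Since $1+\beta t=(1-\beta)+\beta(1+t)$, the polynomial $P$ is a convex combination $\sum_{j\le q}\pi_j(1+t)^j$. The Fourier symbol of $\mathcal Y$ at depth $z$ is therefore $\sum\pi_jL_j(zk^2)$, where $L_j$ is the Laguerre polynomial. The normalized Hermite functions $\psi_j$ satisfy [5, Section 1.9]
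$$\int\psi_j(t)^2e^{-ikt}dt=e^{-k^2/4}L_j(k^2/2),\qquad\int t^2\psi_j(t)^2dt=j+\tfrac12.$$
Let $\xi$ be a random variable with density $\sum\pi_j\psi_j^2$, so that $\mathbb E\xi=0$ and $\mathbb E\xi^2\le CN$. Let $G_t$ be the centered Gaussian density of variance $t$. Comparing Fourier transforms, we see that for $0\le z<N$, $\mathcal YG_N(\cdot,z)$ is the convolution of $G_{N-z}$ with the law of $\sqrt{2z}\,\xi$.

Let $f$ equal $0$ for $x\le2\ell$, $3(x-2\ell)$ on $[2\ell,3\ell]$, and $x$ for $x\ge3\ell$. Set $B_0=G_N*f$ and $f_z=G_{N-z}*f$. Then
$$Y_0:=\mathcal YB_0=\mathbb Ef_z(x+\sqrt{2z}\,\xi)\ge0.$$
We have $0\le\partial_xY_0\le3$ and $|Y_0-f|\le CN$. Moreover,
$$\partial_zY_0=(2z)^{-1/2}\,\mathbb E\big[\xi\big(f_z'(x+\sqrt{2z}\,\xi)-f_z'(x)\big)\big]-\tfrac12\mathbb Ef_z''(x+\sqrt{2z}\,\xi).$$
Since $\|f_z'(\cdot+t)-f_z'\|_{L^2}\le5|t|^{1/2}$, we find
$$\|\partial_zY_0(\cdot,z)\|_{L^2}\le CN^{3/4}z^{-1/4}+C(N-z)^{-1/4}.$$
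Thus $\int_0^N\int_0^{5\ell}|\nabla(Y_0-x)|^2\le C\lambda N^2$.

It remains to remove the Gaussian tails. In this part of the proof, $C$ does not depend on $\lambda$. We have $B_0''=3G_N(x-2\ell)-2G_N(x-3\ell)$. Cauchy's estimates on discs of radius $N$ show that, on $\{x\le\ell\}\cup\{x\ge4\ell\}$, the derivatives of $B_0-f$ of order at most $2q+1$ are bounded by $C^Ne^{-\lambda^2N/4}$. Define
$$B_1=B_0-\big[1-\chi_N(x-\ell+N)+\chi_N(x-4\ell)\big](B_0-f),$$
$$B_2=(x/N)_+^{2q+2}\big(1-\chi_N(x-4\ell)\big).$$
By (5.3), there is a number $\varepsilon_N=C^Ne^{-\lambda^2N/4}$ which bounds $\mathcal Y(B_1-B_0)$ and its gradient, and also $|Y_0-x|$ for $x\ge4\ell$. The function $\mathcal YB_2$ and its gradient are bounded by $(C\lambda)^{CN}$. We fix $\lambda$ so that $\varepsilon_N(C\lambda)^{CN}\le1$ for all $N\ge1$, and we set $B=B_1+\varepsilon_NB_2$.

Then $Y-Y_0$ and its gradient are bounded by $2$, and $Y=x$ for $x\ge5\ell$. This gives the estimates of the lemma.

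We finally check the sign. On $[0,4\ell]$, the derivatives of $B_2$ are nonnegative, so $\mathcal YB_2\ge B_2$.

- On $[0,\ell-N]$, we have $\mathcal YB_1=0$.
- On $[\ell-N,\ell]$, we have $\mathcal YB_1\ge-\varepsilon_N$ and $B_2\ge1$.
- On $[\ell,4\ell]$, we have $\mathcal YB_1=Y_0\ge0$.
- For $x\ge4\ell$, we have $Y\ge x-3$.

Hence $Y\ge0$. □

We now join this layer to the wedge. Fix a probability density $\vartheta$ of Gevrey class $5/4$ supported in $[0,1/2]$. It satisfies $|\hat\vartheta(p)|\le C\exp(-c|p|^{4/5})$ for $\operatorname{Re}p\ge-1$. Let $a(0)=0$, and let $a'$ be the convolution of $\vartheta^{*N}$ with the uniform density on $[0,N/2]$. Then $0\le a'\le2/N$ and $a=1$ for $z\ge N$. Set
$$Z=a(z)(x-Y),\qquad\varphi_1=Y+Z=(1-a)Y+ax.$$
The function $\varphi_1$ is nonnegative, vanishes on $x=0$, and equals $x$ outside $[0,5\ell]\times[0,N]$. By Lemma 5.3,
$$\int|\nabla(\varphi_1-x)|^2\le CN^2.\tag{5.4}$$

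The transform of $a(z)z^j/j!$ is $(-\partial_p)^j\big(\widehat{a'}(p)/p\big)/j!$. We apply Leibniz's rule, and Cauchy's estimates for the entire function $\widehat{a'}$ on discs of radius $1$. Since $x-B$ and $B^{(2j)}$, $1\le j\le q$, are bounded by $C^N$ and supported in $[0,5\ell]$ on the half-line $x\ge0$, we obtain
$$|\hat Z(s,p)|\le C^N(1+|p|^{-1})^{q+1}e^{-cN|p|^{4/5}}\qquad(\operatorname{Re}s\ge0,\ \operatorname{Re}p>0).\tag{5.5}$$

The waves of $Z$ will be cancelled by a small correction located in $x\ge5\ell$. Let $\eta$ be the function of Lemma A.1, with $\lambda_0=5\lambda$, $r=J+1$, the value of $m$ above, and a constant $\varepsilon$ to be fixed. Set $\eta_i(s,p)=\eta(s,p/\beta_i)$ and
$$\Theta(t)=\sum_{j=N}^{2N}\binom{2N}jt^j(1-t)^{2N-j},\qquad\mathcal F=\prod_{i=1}^J\big(1-\Theta(\eta_i)\big).$$
The binomial formula gives
$$|\Theta(t)|\le\big(4(1+|t|)|t|\big)^N,\qquad|1-\Theta(t)|\le\big(4(1+|t|)|1-t|\big)^N.\tag{5.6}$$
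By (A.1) and (5.6),
$$|\mathcal F-1|\le(C\varepsilon)^N|p|^{(J+1)N}e^{CN|p|^{2/3}}e^{-5\ell\operatorname{Re}s}(1+|s|)^{-3}.$$
Since $(J+1)N\ge q+1$ and $4/5>2/3$, it follows from (5.5) that
$$|(\mathcal F-1)\hat Z|\le(C\varepsilon)^Ne^{-5\ell\operatorname{Re}s}(1+|s|)^{-3}e^{-|p|^{2/3}}.\tag{5.7}$$
By the Paley–Wiener theorem, $(\mathcal F-1)\hat Z$ is the transform of a real function $\varphi_2$ supported in $\{x\ge5\ell,\ z\ge0\}$. We fix $\varepsilon=\varepsilon(A)$ so small that $|\varphi_2|\le1$ and $\|\varphi_2\|_{H^1}\le1$. In particular $|\varphi_2|\le\varphi_1$.

Let $K=(em/\varepsilon)^{1/4}$, and define $\varphi$ by $\varphi^K=\varphi_1+\varphi_2$. We claim that $\varphi-x\in\mathcal K$. Multiplying $\varphi_2$ by a function with values in $[0,1]$ preserves the sign condition. The factor $e^{-t(x+z)}$ gives convergence in $\mathcal X$ as $t\to0$, by (5.7) and dominated convergence. For fixed $t$, a compactly supported cutoff then gives convergence by Lemma 3.1. This proves the claim.

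By (5.2),
$$\widehat{\varphi^K}=P(s^2/p)\hat B(s)/p+\mathcal F\hat Z.$$
Let $\alpha\in\operatorname{supp}\mu$, $k\ge K\alpha$ and $p=k^2/\alpha$. Choose $i$ with $|p/\beta_i-k^2|\le A\delta k^2$. If $\delta_0\le1/(4A)$, then (A.2) and Cauchy's estimate in the second variable give
$$|1-\eta_i(ik,p)|\le C\delta e^{Cp^{2/3}}.$$
By (5.6), $|\mathcal F(ik,p)|\le(C\delta)^Ne^{CNp^{2/3}}$. Using (5.5) and $|\hat B(ik)|\le C^Nk^{-2}$, we find
$$|S_{\varphi^K}(ik,k^2/\alpha)|\le(C\delta)^Nk^{-3}.$$
By (5.1), $\|S_\varphi\|_\sigma^2\le C(C\delta)^{2N}$. For a small enough $\delta_0=\delta_0(A)$, this is at most $C\delta^N\le C/\kappa$.

Finally, $K^4\le Ch/N$. With (5.1) and (5.4), we conclude that
$$\gamma\le E(\varphi-x)\le CK^3N^2+C\le CN_\star^{5/4}h^{3/4}.$$
This is the upper bound in Theorem 5.1 (i). □

### 5.3. The lower bound

Restrict the integral which defines $\|S_U\|_\sigma$ to $2A\le k\le4A$. By (3.1) and Plancherel's theorem, $\|S_U\|_\sigma\ge c-C\|\partial_xw_\star\|_{L^2}$. Thus $\gamma\ge c$, and we may assume that $h$ is large. By Section 5.2,
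$$\|S_U\|_\sigma^2\le Ch^2e^{-h}.\tag{5.8}$$

Let $\Sigma=\{i+te^{i\theta}:\ t>0,\ \pi/4<\theta<\pi/2\}$, and fix a closed disc $\Delta\subset\Sigma$. We shall choose a small constant $\varrho$, then a constant $C_0\ge e$, then a large constant $R\ge4$, all depending only on $A$. For $h\ge2R$, we set
$$N=1+\Big\lfloor\frac h{2R\log(C_0/\delta)}\Big\rfloor\asymp N_\star,\qquad K=\Big(\frac h{RN}\Big)^{1/4}\ge1,\qquad M=\|\partial_xw_\star^K\|_{L^2}.$$
Here $N=1$ if $\delta=0$. By (5.1), $\gamma\ge K^3M^2$, so it suffices to prove that $M\ge cN$. The function $\Phi(s,p)=sp\,S_{U^K}(s,p)$ is holomorphic in $\Pi$. By (3.1),
$$|\Phi(s,p)-1|\le\frac{M|sp|}{2\sqrt{\operatorname{Re}s\operatorname{Re}p}}.\tag{5.9}$$

*Step 1: choice of $N$ speeds.* The set where $W_\alpha(U)\le2\|S_U\|_\sigma^2$ has $\mu$-measure at least $1/2$. It is therefore nonempty, and by (H$_\delta$) its Lebesgue measure is at least $\delta/(2A)$. Its image under $\alpha\mapsto1/\alpha$ meets some interval of length $\varrho$ in a set of measure at least $c\varrho\delta$. In this set, we choose points $\beta_0,\dots,\beta_{N-1}$ with
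$$|\beta_i-\beta_j|\ge c\varrho\delta|i-j|/N.$$

For $j<N$, let $\Psi_j(s)$ be the divided difference of $\beta\mapsto\Phi(s,-\beta s^2)$ at $\beta_0,\dots,\beta_j$. The absolute values of its coefficients have sum at most $(2N/(c\varrho\delta))^j/j!$. For a suitable $C_0$, this is at most $(C_0/\delta)^{N-1}\le e^{h/8}$.

Let $I=[2AK,4AK]$. By (5.1) and (5.8), the mean of $|\Phi(ik,\beta_jk^2)|^2$ over $I$ is at most $Ch^2e^{-h}$. Hence, for large $h$,
$$|\Psi_j(ik)|\le e^{-h/8}\quad\text{on a set }I_j\subset I\text{ with }|I_j|\ge|I|/2.\tag{5.10}$$

*Step 2: continuation to complex wave numbers.* For $s\in\Sigma$, we have $\operatorname{Re}(-s^2)\ge|s|\ge1$. If $\beta\in\mathbb C$ lies within $1/(2A|s|)$ of $[1/A,1]$, then $\operatorname{Re}(-\beta s^2)\ge|s|/(2A)$. By (3.1),
$$|\Phi(s,-\beta s^2)|\le C|s|^3\big(1+\|\widetilde{w_\star^K}(s)\|\big).\tag{5.11}$$
A divided difference of order $j$ at real points is bounded by the supremum of the $j$-th derivative, divided by $j!$. Cauchy's estimates then give
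$$|\Psi_j(s)|\le C^N|s|^{N+2}\big(1+\|\widetilde{w_\star^K}(s)\|\big),$$
where $C$ depends neither on $\varrho$ nor on $R$.

Let $O$ be the outer function in $\{\operatorname{Re}s>0\}$ with boundary modulus $1+\|\widetilde{w_\star^K}(ik)\|$ (see [6, Chapter II]). Then $|O|\ge\max(1,\|\widetilde{w_\star^K}\|)$, and $|O|\le C(1+M)$ on $\Delta$. So $\Psi_j/(2C^Ns^{N+2}O)$ is holomorphic and bounded by $1$ in $\Sigma$. By (5.10), its boundary values on $iI_j$ are at most $e^{-h/8}$.

The map $s\mapsto(s-i)^4$ sends $\Sigma$ onto a half-plane. It shows that the harmonic measure of $iI_j$, seen from $\Delta$, is at least $cK^{-4}$. By the two-constants theorem,
$$|\Psi_j|\le C^N(1+M)e^{-ch/K^4}=C^N(1+M)e^{-cRN}\le(1+M)e^{-2N}\quad\text{on }\Delta,$$
provided that $R$ is large enough.

*Step 3: continuation to other speeds.* Let $s\in\Delta$. By (5.11), the function $\beta\mapsto\Phi(s,-\beta s^2)$ is holomorphic and bounded by $C(1+M)$ in a disc of fixed radius around $\beta_0$. For $|\beta-\beta_0|\le\varrho$, the remainder of its Newton interpolation at $\beta_0,\dots,\beta_{N-1}$ is at most $(1+M)(C\varrho)^N$. We fix $\varrho\le1/2$ so that $C\varrho\le e^{-2}$. Then
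$$|\Phi(s,-\beta s^2)|\le(N+1)(1+M)e^{-2N}\le(1+M)e^{-N}\qquad(s\in\Delta,\ |\beta-\beta_0|\le\varrho).\tag{5.12}$$
Comparing (5.12) with (5.9) at one point, we get $1\le CM+(1+M)/e$. Thus $M\ge c$, which settles the case of bounded $N$.

The points $(s,-\beta s^2)$ in (5.12) cover a ball of $\mathbb C^2$ of radius $c$, centered in a fixed compact subset of $\Pi$. By (5.9), $|\Phi|\le C(1+M)$ on each fixed compact subset of $\Pi$. Hadamard's three-circle theorem, applied on complex lines along a chain of balls, yields
$$|\Phi(s,s)|\le C(1+M)e^{-cN}\qquad(1\le s\le2).\tag{5.13}$$

*Step 4: conclusion.* Assume that $N$ is large and that $M\le N$, since otherwise we are done. By (5.9), the function $\Phi(s,s)/(2N^2s^2)$ is bounded by $1$ in $\{\operatorname{Re}s>1/N\}$. By (5.13), it is bounded by $e^{-cN}$ on $[1,2]$.

Let $2\le t\le N/2$. By Hopf's lemma, the harmonic measure of the slit $[1,2]$ in this half-plane, seen from $t/N$, is at least $ct/N$. Therefore
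$$|\Phi(t/N,t/N)|\le2t^2e^{-ct}.$$
We fix a constant $t$ for which the right-hand side is at most $1/2$. Then (5.9) gives $1/2\le Mt/(2N)$, that is, $M\ge N/t$. This completes the proof of Theorem 5.1 (i). □

### 5.4. The protruding bulb

*Proof of Theorem 5.1* (ii). For bounded $h$, the first claim follows from $\gamma\le C$ by enlarging $C_1$. For large $h$, we keep the notation of Section 5.3. We have $NK\asymp\ell_\star$ and $NK^2\asymp d_\star$, and the upper bound gives $M\le CN$. By (5.13),
$$\int_QU^Ke^{-x-z}\,dxdz=\Phi(1,1)\le CNe^{-cN}.$$
Since $U^K\ge0$, its integral over $(0,cN/4)^2$ is at most $CNe^{-cN/2}$. Returning to the original variables gives the first claim, if $c_1$ is small enough.

For the second claim, the Cauchy–Schwarz inequality gives
$$|\overline U(z)-c_1\ell_\star/2|\le(c_1\ell_\star)^{1/2}\|\partial_xw_\star(\cdot,z)\|_{L^2}.$$
Moreover, $\int_Q|\partial_xw_\star|^2\le\gamma\le C\ell_\star d_\star$. Hence $\|\partial_xw_\star(\cdot,z)\|_{L^2}^2\le c_1\ell_\star/16$ outside a set of depths of measure at most $Cd_\star/c_1$. It suffices to take $C_1$ large. □

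## Appendix A. A holomorphic filter

**Lemma A.1.** *Let $\lambda_0>0$ and let $r\ge1$ be an integer. There exists $C=C(\lambda_0,r)$ with the following property. For all $\varepsilon\in(0,1]$ and $m\ge1$, there is a function $\eta$, holomorphic in $\Pi$, continuous up to $\operatorname{Re}s=0$ and real for real $(s,p)$, such that*
$$|\eta(s,p)|\le C\varepsilon\,|p|^re^{|p|^{2/3}}e^{-\lambda_0\operatorname{Re}s}(1+|s|)^{-3},\tag{A.1}$$
$$|1-\eta(ik,k^2)|\le Ce^{-m}\qquad\text{for }k\ge(em/\varepsilon)^{1/4}.\tag{A.2}$$

*Proof.* Let $\Sigma_+=\{\pi/4<\arg s<\pi/2\}$, and let $\Sigma_-$ be its complex conjugate. On $\overline{\Sigma_+}$, both $is^4$ and $-s^2$ have nonnegative real part. The function
$$\phi(s)=(1+i\varepsilon s^4/m)^{-m}$$
therefore satisfies $|\phi|\le1$, $|1-\phi|\le\varepsilon|s|^4$ and $|\phi'|\le4\varepsilon|s|^3$ there. Moreover, $|\phi(ik)|\le e^{-m}$ if $\varepsilon k^4\ge em$. On $\overline{\Sigma_+}$, define
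$$F(s)=(1-\phi(s))^{r+2}\,e^{\lambda_0s}(1+s)^4(-s^2)^{-r}\exp\big(-(-s^2)^{2/3}\big),$$
and extend $F$ to $\overline{\Sigma_-}$ by $F(\bar s)=\overline{F(s)}$. The last factor has modulus at most $\exp(-|s|^{4/3}/2)$. Hence
$$|F|+|F'|\le C\varepsilon|s|^3e^{-|s|}.$$

The oriented boundary of $\Sigma_+\cup\Sigma_-$ consists of the imaginary axis $\Gamma_1$ and of the curve $\Gamma_2$ formed by the rays $\arg s=\pm\pi/4$. By Cauchy's formula, $F=F_1+F_2$ in $\Sigma_+\cup\Sigma_-$, where
$$F_j(s)=\frac1{2\pi i}\int_{\Gamma_j}\frac{F(t)}{t-s}\,dt.$$
The function $F_1$ is holomorphic for $\operatorname{Re}s>0$, and $F_2$ is holomorphic in $\Omega=\{|\arg s|>\pi/4\}$.

The densities $F(t)$ and $F(t)/t$ are Lipschitz continuous and decay exponentially, with constants $O(\varepsilon)$. By the Plemelj–Privalov estimates [14, Chapter 2], $F_1$ is continuous up to $\Gamma_1$, and
$$|F_1|\le C\varepsilon,\qquad|F_2|\le C\varepsilon,\qquad|F_2(s)-F_2(0)|\le C\varepsilon|s|.$$

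If $\operatorname{Re}p>0$, both points $\pm i\sqrt p$ lie in $\Omega$. We interpolate $F_2$ linearly at these points:
$$F_3(s,p)=\frac{F_2(i\sqrt p)+F_2(-i\sqrt p)}2+s\,\frac{F_2(i\sqrt p)-F_2(-i\sqrt p)}{2i\sqrt p}.$$
Then $|F_3|\le C\varepsilon(1+|s|)$ and $F_3(ik,k^2)=F_2(ik)$ for $k>0$. We set
$$\eta(s,p)=e^{-\lambda_0s}(1+s)^{-4}\,p^re^{p^{2/3}}\big(F_1(s)+F_3(s,p)\big).$$
This function satisfies (A.1), and it is real for real $(s,p)$ by symmetry. Finally, $\eta(ik,k^2)=(1-\phi(ik))^{r+2}$ for $k>0$, which gives (A.2). □

The harmonic measure estimates used in Section 5.3 are standard and can be found in [7].
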